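\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal E}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\SVT}{SVT}
\DeclareMathOperator{\rank}{rank}
\title{Local Trace Norms and the\\ Computational Role of Task Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composed multitask predictor passes one nonlinear representation to many nonlinear task heads. Searching over representations gives optimal rates but is not efficient, while a single trace-norm fit pays for every linear feature needed to express the heads. We give a polynomial-time estimator that applies the trace norm locally, in regions learned from coarse to fine scales. For $T$ tasks with $n$ observations each, an $\alpha$-smooth representation from dimension $d$ to dimension $k$, and $\beta$-smooth heads with $\beta\ge\max\{1,\alpha\}$, it attains the minimax rate $n^{-2\beta/(2\beta+k)}+(nT)^{-2\alpha/(2\alpha+d)}$ up to logarithms. The common input distribution is arbitrary, and the heads must jointly separate features with a diversity constant $\nu>0$. The minimax rate does not depend on $\nu$. For Lipschitz predictors, however, our estimator needs $\nu^{-k}$ times the statistically necessary number of tasks to match a learner who knows the representation. We prove that low-degree polynomial estimators must pay essentially the same factor over a polynomial range of $\nu$.
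\end{abstract}

\section{Introduction}

Sharing a representation is most useful when each task can then be learned as though that representation were known. Consider $T$ regression tasks with $n$ observations each and regression functions
\[
f_t=g_t\circ\Phi,\qquad \Phi:[0,1]^d\to[0,1]^k,\qquad k<d.
\]
The representation $\Phi$ has smoothness $\alpha$, and the heads $g_t$ have smoothness $\beta$. If $\Phi$ were given, the optimal squared error would be $n^{-2\beta/(2\beta+k)}$ (Stone, 1982). We call this the oracle rate. We ask how many tasks a polynomial-time learner needs to reach it when both $\Phi$ and the heads are unknown.

Mohammadigohari (2026) proposes to penalize the trace norm of the complete predictors $f_1,\ldots,f_T$. This penalty is convex, ignores the choice of hidden coordinates, and can be computed from an estimated feature Gram matrix. Its guarantees cover shared linear combinations of fixed features, and that work leaves the learning of nonlinear features open.

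A parameter count shows the difficulty. At accuracy $\eps$, a head has $r\asymp\eps^{-k/\beta}$ parameters and a function of the input has $N\asymp\eps^{-d/\alpha}$. The composed model therefore has about $rT+N$ parameters. A trace norm treats it as a $T\times N$ matrix of rank $r$, which has about $rT+rN$. In effect, it learns $r$ unrelated functions of the input where there is only one representation.

We remove the extra factor by localizing the trace norm. Collect the predictors in the map
\begin{equation}\label{eq:F}
F(x)=T^{-1/2}\bigl(f_1(x),\ldots,f_T(x)\bigr)\in\R^T.
\end{equation}
Suppose that the heads separate features, in the sense that $\|F(x)-F(x')\|\ge\nu|\Phi(x)-\Phi(x')|$. If $F$ is known to accuracy $\delta$, we can group inputs whose predictions are close. Within one group, about $\nu^{-k}$ directions suffice to halve the error, however small $\delta$ is. Repeating this step gives, up to logarithms, the risk
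\begin{equation}\label{eq:intro}
n^{-2\beta/(2\beta+k)}+(\nu^k nT)^{-2\alpha/(2\alpha+d)}.
\end{equation}
The estimator never chooses coordinates for $\Phi$. The minimax rate is \eqref{eq:intro} with $\nu^k$ deleted, so the remaining question is whether efficient methods need diversity. For low-degree polynomial estimators and Lipschitz predictors, we show that they do.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A local trace-norm estimator.} Its risk depends only on the geometry of $F$. A local covering number replaces the global rank in the cost of learning the representation.
\item \textbf{Minimax rates in polynomial time.} For fixed $\nu>0$ and $\beta\ge\max\{1,\alpha\}$, the estimator is optimal up to logarithms. It needs no initialization, no density or leverage bound, and no rank condition on the derivative of $\Phi$.
\item \textbf{The cost of weak diversity.} For $\alpha=\beta=1$, the oracle rate is statistically attainable from $n^{(d-k)/(k+2)}$ tasks. Our estimator needs $\nu^{-k}$ times as many. A low-degree lower bound matches the resulting exponent over a polynomial range of $\nu$.
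\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:setting} fix the notation and the model. Sections~\ref{sec:local}--\ref{sec:lower} present the three results in this order, and the appendices prove them.

\section{Related work}

\paragraph{Trace-norm multitask learning.}
Argyriou et al.\ (2008) and Pontil and Maurer (2013) use the trace norm to learn shared linear features. Mohammadigohari (2026) identifies the trace norm of composed predictors with the best separated bound over intermediate coordinates. Koltchinskii et al.\ (2011) prove oracle inequalities with the rank-based count above, and Xiang et al.\ (2021) apply this approach to matrices with smooth latent structure. That count loses nothing when $T\ge N$. Our improvement concerns smaller numbers of tasks.

\paragraph{Nonlinear shared representations.}
Guarantees for general nonlinear classes assume access to an empirical risk minimizer (Baxter, 2000; Maurer et al., 2016; Tripuraneni et al., 2020; Du et al., 2021). So do the compositional rates of Schmidt-Hieber (2020). Efficient methods are known for linear heads on a subspace of a kernel space (Meunier et al., 2023), and for some nonlinear heads on a linear representation (Collins et al., 2024; Cai et al., 2026). Cai et al.\ list nonlinear representations among their open directions. We know of no earlier polynomial-time estimator that attains the minimax rate for all $n$ and $T$ when both factors are nonparametric.

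\paragraph{Local low-rank methods.}
Local and multiscale linear approximations appear in Allard et al.\ (2012) and Lee et al.\ (2013). The closest statistical work is Feng (2023), who combines nearest-neighbor matching with local principal components under a condition similar to our diversity assumption. That method, like the one of Zhang et al.\ (2017), finds neighbors once by comparing noisy rows. Such comparisons accumulate noise from all $T$ coordinates. We instead compute each scale's neighborhoods from the denoised predictions of the previous scale. Pilliat et al.\ (2023) use a related recursion of spectral steps for ranking under monotonicity. We borrow random partitions from Miller et al.\ (2013) and a median selection rule from Hsu and Sabato (2016).

\paragraph{Low-degree lower bounds.}
We use the cumulant method of Schramm and Wein (2022). Luo and Gao (2024) and Even et al.\ (2025) apply it to graphons and clustering, where latent labels can be drawn independently. The latter work also organizes cumulants by pairings, as we do. Independent labels do not define a Lipschitz representation. Our prior shifts whole blocks of inputs together, and the proof has to control the dependence that this creates.

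\section{Notation}\label{sec:notation}

We use $|\cdot|$ for the maximum norm on $\R^d$ and $\R^k$, and for the cardinality of a set. The Euclidean norm is $\|\cdot\|$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_*$. The matrix
\[
\SVT_\tau(Y)=\arg\min_B\ \tfrac12\|Y-B\|_\HS^2+\tau\|B\|_*
\]
is obtained by replacing each singular value $s$ of $Y$ by $\max\{s-\tau,0\}$. The H\"older ball $\mathcal H^s$ consists of functions whose derivatives of order less than $s$ are bounded by one, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant one. We set
\[
L=\lceil\log_2(20nT)\rceil,\qquad \tau(s)=10^5L\sqrt{T+s}.
\]
Positive constants $c,C$ depend only on $d,k,\alpha,\beta$ and the parameter $K$ introduced below. Running times count real arithmetic operations and singular value decompositions.

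\section{Setting and task diversity}\label{sec:setting}

Task $t$ has $n$ i.i.d.\ observations $(x,y)$, and the tasks are sampled independently. All inputs have the same unknown law $P$ on a space $\mathcal X$. Labels lie in $[-1,1]$ and satisfy $\E[y\mid x]=f_t(x)$ in task $t$. With $F$ as in \eqref{eq:F}, the task-average excess squared loss is
\[
\Err(\widehat F)=\int\|\widehat F-F\|^2\,dP=\frac1T\sum_{t=1}^T\int(\widehat f_t-f_t)^2\,dP.
\]

Fix integers $d>k\ge1$ and smoothness parameters $\alpha>0$ and $\beta\ge\max\{1,\alpha\}$. For $\nu\ge0$, the class $\mathcal C_\nu$ consists of all such sampling models with $\mathcal X=[0,1]^d$ and $f_t=g_t\circ\Phi$, where $\Phi$ maps into $[0,1]^k$, its coordinates lie in $\mathcal H^\alpha$, each $g_t$ lies in $\mathcal H^\beta$, and
\begin{equation}\label{eq:div}
\frac1T\sum_{t=1}^T\bigl(g_t(z)-g_t(z')\bigr)^2\ge\nu^2|z-z'|^2
\qquad\text{for }z,z'\in\Phi(\operatorname{supp}P).
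\end{equation}
For linear heads, \eqref{eq:div} corresponds to the usual lower bound on the least eigenvalue of their second-moment matrix. Individual heads need not be injective. The class $\mathcal C_0$ has no diversity assumption. We write $\nu_0=1/(12\sqrt{2k})$.

\section{Local trace-norm estimation}\label{sec:local}

\subsection{A risk bound from the geometry of the predictor}

In this section $\mathcal X$ is any measurable space and no factorization is assumed. The learner is given a partition of $\mathcal X$ into $N$ cells. On cell $i$ it is given features $b_i(x)\in\R^K$, with first coordinate one and $\|b_i(x)\|\le K$. After discarding a $P$-null set, let $S=F(\mathcal X)$. Assume the following for some $0<\eps\le h$ and $R\ge1$.
\begin{itemize}
\item[(G1)] For $x,x'$ in cell $i$, we have $\|F(x)-F(x')\|\le h$ and $\|F(x)-A_ib_i(x)\|\le\eps$, for some matrix with $\|A_i\|_\HS\le K$.
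\item[(G2)] The set $S$ is a union of $r$ patches. Each has diameter at most $h$ and lies within distance $\eps$ of a linear subspace of dimension at most $K$.
\item[(G3)] For $\rho\ge\delta\ge h$, every subset of $S$ of diameter at most $\rho$ meets at most $R(\rho/h)^k$ patches, and contains at most $R(\rho/\delta)^k$ points at mutual distances greater than $\delta$.
\end{itemize}

\begin{theorem}[Risk of the local trace-norm estimator]\label{thm:local}
Assume \textup{(G1)--(G3)}, $N\le nT$ and $(nT)^{-1}\le h\le1/40$. The estimator in Section~\ref{sec:alg} uses only the sample, the cells, their features and $h$. It runs in time polynomial in $nT$ and satisfies
\begin{equation}\label{eq:local}
\E\,\Err(\widehat F)\le C\eps^2+CL^{k+8}\left(\frac rn+\frac{RN}{nT}\right).
\end{equation}
\end{theorem}

Appendix~\ref{app:fit} contains the proof. A global rank bound would have $rN$ in the last numerator. The factor $R$ measures only how the image of $F$ branches between scales, and it can stay bounded as $r$ grows.

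\subsection{The estimator}\label{sec:alg}

\paragraph{Vector observations.}
Let $m=\lfloor nT/4\rfloor$. Draw $2m$ independent uniform task indices. For each index $t$, take the next unused observation $(x,y)$ of that task and form $v=\sqrt T\,ye_t$. Return zero if a task runs out of observations. Apart from that event, this produces i.i.d.\ pairs $(x,v)$ with
\begin{equation}\label{eq:v}
\E[v\mid x]=F(x),\qquad \E[vv^\top\mid x]\preceq I,\qquad\|v\|\le\sqrt T.
\end{equation}
The first $m$ pairs are used for localization and the others for the final fit.

\paragraph{Random clusters.}
To cluster finitely many points $(a_i)$ at scale $\delta$, draw independent standard exponential variables $E_u$, one for each point. Send $i$ to the index $u$ with the largest score $150\delta E_u-\|a_i-a_u\|$. The indices sent to $u$ form a cluster $U$ with center $o_U=a_u$.

\paragraph{Localization.}
Set $\delta_j=2^{-j}$, and choose $J$ with $40h\le\delta_J<80h$. Then $0\le J\le L$. Start from $a_i=0$ for every cell, and let $m_i$ be the number of pairs in cell $i$. Cells with $m_i<100L^2$ are never updated. For any other cell, let $q_i$ be the largest power of two not exceeding $m_i/(100L^2)$, and form $100L^2$ disjoint batches of size $q_i$.

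Treat each group of cells with a common value $q_i=q$ separately. At stage $j=0,\ldots,J-1$, put $\delta=\delta_j$ and run $50L$ trials. Each trial uses two fresh batch means $Y_i,Y_i'$ of the vectors $v$ in each cell.
\begin{enumerate}
\item Cluster the current points $a_i$ at scale $\delta$.
\item For each cluster $U$, let $\Pi_U$ be the orthogonal projection onto the range of $\SVT_{\tau(|U|)}\bigl(\sqrt q\,[Y_i-o_U]_{i\in U}\bigr)$.
\item Propose the point $o_U+\Pi_U(Y_i'-o_U)$ for each $i\in U$.
\end{enumerate}
For each cell, select the proposal that is the center of the smallest ball containing more than half of that cell's proposals. Project it onto the ball of radius $\delta$ around $a_i$, and take the result as the new $a_i$.

\paragraph{Final fit.}
Cluster all $N$ points $a_i$ at scale $\delta_J$. For a cluster $U$, let $b_U(x)\in\R^{K|U|}$ stack the features of its cells, each extended by zero outside its cell. With sums running over the remaining pairs that fall in these cells, set $\widehat Q_U=\sum_l b_U(x_l)b_U(x_l)^\top+LI$ and
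\begin{equation}\label{eq:fit}
\widehat A_U=\arg\min_A\ \frac12\sum_l\|v_l-o_U-Ab_U(x_l)\|^2+\frac L2\|A\|_\HS^2+\tau(K|U|)\,\|A\widehat Q_U^{1/2}\|_*.
\end{equation}
Predict $o_U+\widehat A_Ub_U(x)$ on these cells, and clip each $\widehat f_t$ to $[-1,1]$.

The last penalty in \eqref{eq:fit} is the estimated composed trace norm of Mohammadigohari (2026), restricted to a learned region. Each region thus has its own task covariance. The predictions are still built from the given features, and the nonlinear structure enters through the regions.

\section{Minimax rates in polynomial time}\label{sec:rates}

\begin{theorem}[Optimal learning of composed predictors]\label{thm:rates}
Let $T\ge k$ and $0\le\nu\le\nu_0$. There is a randomized estimator that runs in time polynomial in $nT$, does not use $\nu$, and satisfies
\begin{equation}\label{eq:upper}
\sup_{\mathcal C_\nu}\E\,\Err(\widehat F)\le CL^{k+8}
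\left[n^{-\frac{2\beta}{2\beta+k}}+\min\left\{(\nu^knT)^{-\frac{2\alpha}{2\alpha+d}},\ (nT)^{-\frac{2}{2+d/\alpha+k/\beta}}\right\}\right].
\end{equation}
Over all estimators, with constants independent of $\nu$,
\begin{equation}\label{eq:minimax}
\inf_{\widehat F}\sup_{\mathcal C_\nu}\E\,\Err(\widehat F)\asymp n^{-\frac{2\beta}{2\beta+k}}+(nT)^{-\frac{2\alpha}{2\alpha+d}}.
\end{equation}
In particular, for each fixed $\nu>0$, the estimator is minimax optimal up to logarithms for all $n$ and $T\ge k$.
\end{theorem}

The proof is given in Appendix~\ref{app:rates}. The benchmark \eqref{eq:minimax} follows from standard entropy and testing arguments; the new statement is \eqref{eq:upper}. The second entry of its minimum is the rate given by the global rank count. At fixed diversity, localization divides the number of tasks sufficient for the oracle rate by $r\asymp n^{k/(2\beta+k)}$.

\paragraph{Categorical inputs.}
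Let $\mathcal X$ consist of $N$ items, and let $\Phi$ be an arbitrary embedding table. With one cell per item, the same proof gives $n^{-2\beta/(2\beta+k)}+\nu^{-k}N/(nT)$ up to logarithms. For fixed $\nu$, an item then costs a polylogarithmic number of parameters, although the matrix of predictions may have polynomially large rank.

\section{The cost of weak diversity}\label{sec:lower}

We now take $\alpha=\beta=1$. An estimator has \emph{degree $D$} if, on samples with labels in $\{-1,1\}$, each prediction $\widehat f_t(x)$ is a polynomial of degree at most $D$ in the labels. Its coefficients may depend arbitrarily on $t$, $x$, all sampled inputs and independent randomness.

\begin{theorem}[Low-degree lower bound]\label{thm:lower}
There are $c,\eps_0>0$ with the following property. Let $0\le\nu\le\nu_0$, $0<\eps\le\eps_0$, $T\ge\eps^{-(d-k)}$ and $1\le D\le T/50$. If
\begin{equation}\label{eq:hard}
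n^2T\eps^{d+k+4}\le cD^{-24}\min\left\{\nu^{-k},\ \eps^{-k(d-k)/(d+k)}\right\},
\end{equation}
then every estimator of degree $D$ satisfies $\sup_{\mathcal C_\nu}\E\,\Err(\widehat F)\ge c\eps^2$.
\end{theorem}

Appendix~\ref{app:lower} proves the theorem and the next corollary. In the hard family, each predictor is a known function plus a perturbation of size comparable to $\eps$. Under our prior, no estimator of degree $D$ has less than half the risk of the known function.

\begin{corollary}[Number of tasks needed for the oracle rate]\label{cor:tasks}
Put $\eps_n=n^{-1/(k+2)}$ and $\zeta_*=(d-k)/(d+k)$. Fix $\theta>0$ and $\zeta\in[0,\infty]$, and let $T=\lceil\eps_n^{-\theta}\rceil$ and $\nu=\nu_0\eps_n^\zeta$. As $n\to\infty$, the following hold over $\mathcal C_\nu$.
\begin{enumerate}
\item The minimax risk is $O(\eps_n^2)$ if and only if $\theta\ge d-k$.
\item Risk $O(\eps_n^2\log^{k+8}n)$ is attained in polynomial time if $\theta\ge d-k+k\min\{\zeta,1\}$.
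\item If $\theta<d-k+k\min\{\zeta,\zeta_*\}$, there is $\chi>0$ such that every estimator of degree at most $n^\chi$ has worst-case risk at least $n^\chi\eps_n^2$.
\end{enumerate}
For $0\le\zeta\le\zeta_*$, the last two thresholds coincide at $T\asymp\nu^{-k}n^{(d-k)/(k+2)}$.
\end{corollary}

For example, take $d=3$ and $k=1$. The oracle rate is statistically attainable from $n^{2/3}$ tasks, whereas the global rank count asks for $n$. The local estimator needs $n^{2/3}/\nu$, and the lower bound matches this exponent down to $\nu\asymp n^{-1/6}$.

\paragraph{Scope of the lower bound.}
Theorem~\ref{thm:lower} is an unconditional statement about polynomial estimators. Bounds of this kind are standard evidence of computational hardness, but they do not exclude every polynomial-time algorithm. Our estimator is not itself a low-degree polynomial.

\section{Discussion and conclusion}

Trace norms applied in learned regions estimate composed predictors at the minimax rate, up to logarithms, when the tasks are diverse. Diversity does not change the statistical rate for the observed tasks. It allows coarse predictions to restrict the search for finer ones. For Lipschitz predictors, the upper and low-degree lower bounds agree on the exponent of this effect when $\zeta\le\zeta_*$.

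Three cases remain open. Without diversity, our bounds on the task exponent are $d-2k^2/(d+k)$ and $d$; both exceed the statistical exponent $d-k$, but they do not meet. For $\alpha>\beta$, the estimator does not exploit the additional smoothness of the representation. We also assume equal task counts and a common input law.

\appendix

\section{Proofs of the estimation results}

\noindent\textbf{Appendix roadmap.}
This appendix gives three auxiliary lemmas and then treats localization, the final fit and the H\"older rates. Appendix~\ref{app:lower} constructs the hard family and bounds its cumulants.

If $n<12L$, then \eqref{eq:local} holds because $\Err\le4$. Otherwise, Chernoff's bound shows that some task runs out of observations with probability at most $Te^{-n/6}\le1/(nT)$. By coupling with unlimited task samples, we may assume in the proof of Theorem~\ref{thm:local} that the pairs are i.i.d.\ and satisfy \eqref{eq:v}. Let $p_i$ be the probability of cell $i$, and let $\mu_i$ be the conditional mean of $F$ on it, with $\mu_i=0$ if $p_i=0$. By (G1), $\|F(x)-\mu_i\|\le h$ on every cell of positive probability.

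\subsection{Clusters, noise and thresholding}

\begin{lemma}[Random clusters]\label{lem:cluster}
At scale $\delta$, every $i\in U$ satisfies $\|a_i-o_U\|\le150\delta\max_uE_u$. If $\{a_i:i\in H\}$ has diameter at most $3\delta$, the expected number of clusters meeting $H$ is at most $e^{1/25}$. In particular, $H$ is split with probability at most $1/20$.
\end{lemma}

\noindent\emph{Proof.} The winning score at $i$ is at least the score of $i$ itself, which is nonnegative. This gives the first claim. Fix $i\in H$. If $u$ wins a member of $H$, then no score at $i$ exceeds that of $u$ by more than $6\delta$. Increasing $E_u$ by $1/25$ would therefore make $u$ win $i$. For every real $s$, we have $\Pr(E_u\ge s-1/25)\le e^{1/25}\Pr(E_u\ge s)$. Conditioning on the other variables gives
\[
\Pr(u\text{ wins a member of }H)\le e^{1/25}\Pr(u\text{ wins }i).
\]
Sum over $u$. The last claim follows from $e^{1/25}-1\le1/20$. \done

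\begin{lemma}[Whitened noise]\label{lem:noise}
Let $\zeta_l\in\R^T$ be independent and centered, with $\|\zeta_l\|\le2\sqrt T$ and $\E\zeta_l\zeta_l^\top\preceq I$. Let $u_l\in\R^s$ be deterministic, with $\sum_lu_lu_l^\top\preceq I$. Then $\|\sum_l\zeta_lu_l^\top\|_\op\le\tau(s)/2$ except with probability $(T+s)e^{-4L}$.
\end{lemma}

\noindent\emph{Proof.} For independent centered $T\times s$ matrices $Z_l$ of norm at most $M$, the matrix Bernstein inequality (Tropp, 2012, Theorem~1.6) states that
\[
\Pr\Bigl(\bigl\|\textstyle\sum_lZ_l\bigr\|_\op\ge t\Bigr)\le(T+s)\exp\Bigl(-\frac{t^2}{2\sigma^2+2Mt/3}\Bigr).
\]
Here $\sigma^2$ bounds the norms of $\sum_l\E Z_lZ_l^\top$ and $\sum_l\E Z_l^\top Z_l$. In our case these norms are at most $s$ and $T$, and $M=2\sqrt T$. Take $t=\tau(s)/2$. \done

\begin{lemma}[Thresholding]\label{lem:svt}
Suppose that $\|Z\|_\op\le\tau/2$, and let $\Pi$ project onto the range of $\SVT_\tau(X+Z)$. Then
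\[
\rank\Pi\le4\|X\|_\HS^2/\tau^2,\qquad\|(I-\Pi)X\|_\op\le3\tau/2.
\]
Moreover, $\|\SVT_\tau(X+Z)-B\|_\HS\le\|X-B\|_\HS+3\tau\sqrt{\rank B}$ for every $B$.
\end{lemma}

\noindent\emph{Proof.} By Weyl's inequality, $X$ has at least $\rank\Pi$ singular values above $\tau/2$. The second bound follows from $\|(I-\Pi)(X+Z)\|_\op\le\tau$. For the third, $\SVT_\tau$ is a proximal map and hence is nonexpansive. Replacing $X$ by $B$ therefore costs at most $\|X-B\|_\HS$. The matrix $\SVT_\tau(B+Z)-B$ has rank at most $2\rank B$ and operator norm at most $3\tau/2$. \done

\subsection{Localization}

Cells that are misplaced at one scale contaminate clusters at all later scales. The next proposition shows that this effect does not accumulate.

\begin{proposition}[Error carried by misplaced cells]\label{prop:loc}
The points produced by localization satisfy
\[
\E\sum_{i=1}^Np_i\|a_i-\mu_i\|^2\,\mathbf 1\{\|a_i-\mu_i\|>\delta_J\}\le CL^{k+6}\left(\frac rn+\frac{RN}{nT}\right).
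\]
\end{proposition}

\paragraph{Proof of Proposition~\ref{prop:loc}.}
Condition on the cell containing each input. The vectors in cell $i$ are then independent, with mean $\mu_i$ and second moment at most $I$. Fix a group $\mathcal I$ of cells with batch size $q$, and write $a_i^j$ for the point at the start of stage $j$. Define
\[
\mathcal I_j=\{i\in\mathcal I:\|a_i^l-\mu_i\|\le\delta_l\text{ for all }l\le j\},\qquad
W_j=q\sum_{l<j}\delta_l^2\,|\mathcal I_l\setminus\mathcal I_{l+1}|.
\]
Thus $\mathcal I_0=\mathcal I$ and $W_0=0$. From stage $l$ onward, a point moves by at most $2\delta_l$ in total. A cell in $\mathcal I_l$ consequently has error at most $3\delta_l$ at all later stages, and
\begin{equation}\label{eq:lost}
q\sum_{i\in\mathcal I\setminus\mathcal I_j}\|a_i^j-\mu_i\|^2\le9W_j.
\end{equation}
Fix $j<J$ and condition on the earlier stages. Write $\delta=\delta_j\ge80h$ and $a_i=a_i^j$.

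\paragraph{Bins.}
For each $i\in\mathcal I_j$, choose a value $z_i$ of $F$ on cell $i$. Take a maximal subset of these values at mutual distances greater than $\delta/80$. Assign each $i$ to a member of this net within distance $\delta/80$ of $z_i$. This partitions $\mathcal I_j$ into \emph{bins}, and there are at most $r$ of them by (G2). Each $\mu_i$ is within $\delta/40$ of its net point. Within a bin, the means have diameter at most $\delta/20$ and the points $a_i$ have diameter at most $3\delta$.

\paragraph{One trial.}
For a cluster $U$, put
\[
X_U=\sqrt q\,[\mu_i-o_U]_{i\in U},\qquad Z_U=\sqrt q\,[Y_i-\mu_i]_{i\in U},\qquad\tau_U=\tau(|U|).
\]
Let $\Omega$ be the event that $\max_uE_u\le L$ and $\|Z_U\|_\op\le\tau_U/2$ for every cluster. The first condition fails with probability at most $Ne^{-L}\le1/20$. For the second, apply Lemma~\ref{lem:noise} with $u_l=e_i/\sqrt q$ for each observation in cell $i$, and take a union bound. This gives $\Pr(\Omega^c)\le1/10$.

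Call $U$ \emph{contaminated} if
\[
\sum_{i\in U\setminus\mathcal I_j}\|a_i-\mu_i\|^2>L^2\delta^2|U|.
\]
Call an unsplit bin $H\subseteq U$ \emph{light} if $q\delta^2|H|<900\tau_U^2$. A cell of $\mathcal I_j$ is \emph{exposed} if $\Omega$ holds and the cell lies in a contaminated cluster or a light bin.

We first count exposed cells. By \eqref{eq:lost}, the contaminated clusters satisfy $q\delta^2\sum_U|U|\le9W_j/L^2$. On $\Omega$, the net points of the bins meeting $U$ are within $CL\delta$ of $o_U$. By (G3), there are at most $CRL^k$ such bins. Summing over the light bins gives
\[
q\delta^2\sum_H|H|\le CL^2\sum_U\#\{\text{bins contained in }U\}\,(T+|U|)\le CL^{k+2}(rT+R|\mathcal I|).
\]
If $\phi_i$ denotes the probability that $i$ is exposed, it follows that
\begin{equation}\label{eq:exposed}
q\delta^2\sum_{i\in\mathcal I_j}\phi_i\le9W_j/L^2+CL^{k+2}(rT+R|\mathcal I|).
\end{equation}

Now suppose that $\Omega$ holds, that $i\in\mathcal I_j$ is not exposed, and that its bin $H$ lies in one cluster $U$. Let $\bar\mu$ be the average of the means in $H$. The proposal for $i$ has error
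\begin{equation}\label{eq:proposal}
\Pi_U(Y_i'-\mu_i)-(I-\Pi_U)(\mu_i-\bar\mu)-(I-\Pi_U)(\bar\mu-o_U).
\end{equation}
The middle term has norm at most $\delta/20$. Apply $(I-\Pi_U)X_U$ to the normalized indicator vector of $H$. Since $H$ is not light, Lemma~\ref{lem:svt} gives
\[
\|(I-\Pi_U)(\bar\mu-o_U)\|\le\frac{3\tau_U}{2\sqrt{q|H|}}\le\frac\delta{20}.
\]
Since $U$ is not contaminated, Lemma~\ref{lem:cluster} gives
\[
\|X_U\|_\HS^2\le2q|U|(151L\delta)^2+2qL^2\delta^2|U|\le5\cdot10^4L^2q\delta^2|U|.
\]
Hence $\rank\Pi_U\le2\cdot10^{-5}q\delta^2$ by Lemma~\ref{lem:svt}. The mean $Y_i'$ is independent of the clusters and of $\Pi_U$, and its covariance is at most $I/q$. The first term of \eqref{eq:proposal} therefore has conditional second moment at most $2\cdot10^{-5}\delta^2$. By Markov's inequality, its norm exceeds $\delta/20$ with probability at most $1/20$.

Add the probabilities of $\Omega^c$, a split bin, exposure and large projected noise. The proposal for $i$ is farther than $\delta/6$ from $\mu_i$ with probability at most $1/5+\phi_i$.

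\paragraph{From trials to stages.}
Suppose that more than half of the proposals are within $\delta/6$ of $\mu_i$. The selected ball then has radius at most $\delta/3$ and contains one of these proposals. Its center is within $\delta/2$ of $\mu_i$. Projection onto a ball containing $\mu_i$ cannot increase this distance, so $i\in\mathcal I_{j+1}$.

The $50L$ trials are conditionally independent. By Hoeffding's inequality, a cell with $\phi_i\le1/5$ fails to enter $\mathcal I_{j+1}$ with probability at most $e^{-L}$. At most $5\sum_i\phi_i$ cells have $\phi_i>1/5$. Using \eqref{eq:exposed} and $q|\mathcal I|e^{-L}\le1$, we obtain
\[
\E W_{j+1}\le(1+45/L^2)\,\E W_j+CL^{k+2}(rT+R|\mathcal I|).
\]
Since $J\le L$, the product of the leading factors is bounded. Thus $\E W_J\le CL^{k+3}(rT+R|\mathcal I|)$.

\paragraph{Population weights.}
At most $m$ cells have $p_i\ge16L/m$. For each of them, Chernoff's bound gives $\Pr(m_i<mp_i/2)\le e^{-2L}$. Outside an event of probability $1/(nT)$, all cells therefore satisfy $p_i\le(2m_i+16L)/m$. Cells that are never updated then contribute at most $CL^2N/m$. All other cells have $p_i\le CL^2q_i/m$. Sum \eqref{eq:lost} at $j=J$ over the at most $L$ groups. Errors are always at most three, so the exceptional event contributes at most $9/(nT)$. \done

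\subsection{The final fit}\label{app:fit}

\paragraph{Proof of Theorem~\ref{thm:local}.}
Condition on localization, and write $\delta=\delta_J$. Because $\Err\le4$, we may discard events of probability $C/(nT)$. In particular, we discard the event that $\max_uE_u>2L$ in the final clustering. Call a cell \emph{accurate} if $p_i>0$ and $\|a_i-\mu_i\|\le\delta$.

\paragraph{Low-rank comparators.}
Let $r_U$ count the patches met by the values of $F$ on the accurate cells of $U$. These values are within $CLh$ of $o_U$, so $r_U\le CRL^k$ by (G3). For a fixed patch, the points $a_i$ of the accurate cells that meet it have diameter at most $3h+2\delta\le3\delta$. Lemma~\ref{lem:cluster} gives $\E\sum_Ur_U\le2r$. With $\tau_U=\tau(K|U|)$, and with the expectation restricted to the retained event,
\begin{equation}\label{eq:ranks}
\E\sum_Ur_U\tau_U^2\le CL^{k+2}(rT+RN).
\end{equation}

Let $V_U$ be spanned by $o_U$ and the subspaces of these $r_U$ patches. If $r_U=0$, take $V_U=\{0\}$. Then $\dim V_U\le(K+1)r_U$. Concatenate the matrices $A_i-o_Ue_1^\top$ for $i\in U$, and project their columns onto $V_U$. Call the result $A_U$. Since $\|o_U\|\le2$, we have $\|A_U\|_\HS^2\le C|U|$.

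On the cells of $U$, set $w(x)=F(x)-o_U-A_Ub_U(x)$. By (G1),
\[
\|w(x)\|\le\operatorname{dist}(F(x)-o_U,V_U)+\eps.
\]
This is at most $2\eps$ on an accurate cell. On any other cell of positive probability, it is at most $\eps+h+\|a_i-\mu_i\|+300L\delta\le CL\|a_i-\mu_i\|$. Averaging over localization and using Proposition~\ref{prop:loc} gives
\begin{equation}\label{eq:bias}
\E\int\|w\|^2\,dP\le4\eps^2+CL^{k+8}\left(\frac rn+\frac{RN}{nT}\right).
\end{equation}

\paragraph{Error in the estimated geometry.}
Fix a cluster and omit its subscript. Completing the square in \eqref{eq:fit} shows that $\widehat A\widehat Q^{1/2}=\SVT_\tau(X+Z)$, where
\[
X=\sum_l(F(x_l)-o)\,b(x_l)^\top\widehat Q^{-1/2},\qquad
Z=\sum_l(v_l-F(x_l))\,b(x_l)^\top\widehat Q^{-1/2}.
\]
Conditionally on the inputs, Lemma~\ref{lem:noise} gives $\|Z\|_\op\le\tau/2$ in all clusters, except with probability $C/(nT)$. Moreover,
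\[
X-A\widehat Q^{1/2}=\Bigl(\sum_lw(x_l)b(x_l)^\top-LA\Bigr)\widehat Q^{-1/2}.
\]
The matrix $\widehat Q^{-1/2}[b(x_1),b(x_2),\ldots,\sqrt L\,I]$ has orthonormal rows. The squared Hilbert--Schmidt norm of the last display is therefore at most $\sum_l\|w(x_l)\|^2+L\|A\|_\HS^2$. Lemma~\ref{lem:svt} yields
\begin{equation}\label{eq:emp}
\|(\widehat A_U-A_U)\widehat Q_U^{1/2}\|_\HS^2\le C\Bigl(\sum_l\|w(x_l)\|^2+L|U|+r_U\tau_U^2\Bigr).
\end{equation}

\paragraph{Population error.}
We use the following form of the matrix Chernoff inequality (Tropp, 2012, Corollary~5.2). If independent positive-semidefinite $K\times K$ matrices have norms at most $M$ and their means sum to $I$, then their sum dominates $I/2$ except with probability $Ke^{-1/(8M)}$.

For cell $i$, let $Q_i=\E\, b_i(x)b_i(x)^\top$, with $b_i$ extended by zero. Take the $m$ summands $b_i(x_l)b_i(x_l)^\top$ together with $16L$ deterministic copies of $K^2I$. After whitening by $mQ_i+16LK^2I$, the inequality applies with $M=1/(16L)$. A union bound over cells gives
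\[
m\,\E\, b_U(x)b_U(x)^\top\preceq32K^2\widehat Q_U\qquad\text{for every }U,
\]
except with probability $C/(nT)$. Clipping cannot increase the error, so
\[
\Err(\widehat F)\le2\int\|w\|^2\,dP+\frac Cm\sum_U\|(\widehat A_U-A_U)\widehat Q_U^{1/2}\|_\HS^2.
\]
Insert \eqref{eq:emp} and take expectations. The function $w$ is independent of the final sample, so \eqref{eq:ranks} and \eqref{eq:bias} give \eqref{eq:local}. Finally, the estimator performs polynomially many operations on matrices whose dimensions are $O(nT)$. \done

\subsection{H\"older rates}\label{app:rates}

\paragraph{Proof of Theorem~\ref{thm:rates}.}
We use one standard fact twice. Least squares over a finite family $\mathcal F$ with task predictions in $[-1,1]$ has expected error at most
\begin{equation}\label{eq:finite}
C\min_{F'\in\mathcal F}\Err(F')+\frac{C\log(2|\mathcal F|)}{nT}.
\end{equation}
Indeed, the excess loss of one observation is bounded by four, and its second moment is at most sixteen times its mean. Apply Bernstein's inequality and a union bound. With probability $1-e^{-s}$, every empirical excess loss differs from $\Err(F')$ by at most $\Err(F')/2+C(\log(2|\mathcal F|)+s)/(nT)$. Integrating this tail proves \eqref{eq:finite}.

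\paragraph{The polynomial-time bound.}
Given $\eps\le1$, put $h=\eps^{1/\beta}$. Divide the input cube into $N\le C\eps^{-d/\alpha}$ cubes of side at most $c\eps^{1/\alpha}$. As features, use the monomials of degree less than $\alpha$, centered in each cube. Since $\beta\ge\max\{1,\alpha\}$, the chain rule gives $f_t\in C\mathcal H^\alpha$. Taylor's theorem then gives (G1); the oscillation on a cell is at most $\eps^{\min\{1,1/\alpha\}}\le h$.

Let $G=T^{-1/2}(g_1,\ldots,g_T)$, which is $k$-Lipschitz. Divide $[0,1]^k$ into $r\le Ch^{-k}$ equal cubes of side at most $ch$. The patches are the images under $G$ of their intersections with $\Phi(\operatorname{supp}P)$. The Taylor coefficients of $G$ span the subspaces required by (G2). By \eqref{eq:div}, a subset of $S$ of diameter $\rho$ has a preimage in $\Phi(\operatorname{supp}P)$ of diameter at most $\min\{1,\rho/\nu\}$. Counting cubes and separated points in this preimage gives (G3) with $R=C\max\{\nu,h\}^{-k}$.

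Let $\eps_*^2$ be the bracket in \eqref{eq:upper}, and take a power of two $\eps\in[\eps_*,2\eps_*)$. If $\eps_*\ge c$, the zero predictor suffices. Otherwise $r/n+RN/(nT)\le C\eps^2$, and the size conditions of Theorem~\ref{thm:local} hold with $\lfloor n/2\rfloor$ in place of $n$. That theorem gives the required risk from half of the sample. To avoid using $\nu$, run the estimator for every admissible power of two $\eps\ge n^{-1/2}$. Select among these fits and zero by least squares on the other half. Equation~\eqref{eq:finite} gives \eqref{eq:upper}.

\paragraph{The minimax rate.}
The ball $\mathcal H^s$ on $[0,1]^p$ has a uniform $\eps$-net of logarithmic size $O(\eps^{-p/s})$ (Kolmogorov and Tikhomirov, 1959). Compose nets for the representation and the heads. Since the heads are Lipschitz, this gives a uniform $C\eps$-net of predictors with logarithmic size $C(T\eps^{-k/\beta}+\eps^{-d/\alpha})$. Optimizing \eqref{eq:finite} proves the upper bound in \eqref{eq:minimax}.

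For the lower bound, let $P$ be uniform and let the labels take values $\pm1$. Let $\iota(t)\in\{1,\ldots,k\}$ be congruent to $t$ modulo $k$. Each value occurs for at least $T/(2k)$ tasks, so the heads $z_{\iota(t)}/4$ satisfy \eqref{eq:div} with $3\nu_0$.

First take $\Phi(x)=(x_1,\ldots,x_k)$. Add to each of these heads $B^k$ disjoint smooth bumps of width $1/B$ and height $cB^{-\beta}$, with arbitrary signs, where $B=\lceil n^{1/(2\beta+k)}\rceil$. For small $c$ the perturbations are $\nu_0$-Lipschitz, so all these models lie in $\mathcal C_{\nu_0}$. Next keep the heads linear. Let every coordinate of $\Phi$ equal $1/2$ plus the same signed sum of $B^d$ bumps of width $1/B$ and height $cB^{-\alpha}$, where now $B=\lceil(nT)^{1/(2\alpha+d)}\rceil$.

Flipping one sign gives Kullback--Leibler divergence at most $Cc^2nB^{-2\beta-k}$ in the first family and $Cc^2nTB^{-2\alpha-d}$ in the second. Both are at most one. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem~2.12) states that every procedure misidentifies a constant expected fraction of the signs for some member of the family. The risks are thus at least constant multiples of $B^{-2\beta}$ and $B^{-2\alpha}$, respectively. \done

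\section{Proof of the low-degree lower bound}\label{app:lower}

\subsection{A Lipschitz representation with hidden block shifts}

Under the hypotheses of Theorem~\ref{thm:lower}, set
\[
\ell_0=\min\{\nu^{-1},\eps^{-(d-k)/(d+k)}\},\qquad
\ell=\lfloor\ell_0/8\rfloor,\qquad B=\lceil1/(\eps\ell)\rceil,\qquad\gamma=\frac1{48B\ell}.
\]
For small $\eps_0$ we have $T\ge k$, $\ell\ge\max\{1,\ell_0/16\}$ and $1/\eps\le B\ell\le2/\eps$. Since $\ell^{d+k}\le\eps^{-(d-k)}$, also
\begin{equation}\label{eq:sizes}
B^{d-k}\ge\ell^{2k},\qquad T\ge\ell^{2k}.
\end{equation}
Let $P$ be uniform on the $(B\ell)^d$ points
\[
x=24\gamma(2\ell w+a),\qquad w\in\{0,\ldots,B-1\}^d,\quad a\in\{0,\ldots,\ell-1\}^d.
\]
Write $\pi$ for projection onto the first $k$ coordinates. We call $w$ the \emph{block} of $x$ and $u=\pi w$ its \emph{slab}. Each slab contains $B^{d-k}$ blocks.

Draw three independent families of independent uniform variables:
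\begin{itemize}
\item a shift $s_w\in\{0,\ldots,\ell-1\}^k$ for each block;
\item a sign $\sigma_x$ for each point;
\item a sign $\xi_{t,u,j}$ for each task $t$, slab $u$ and code $j\in\{0,\ldots,2\ell-2\}^k$.
\end{itemize}
The code of $x$ is $j(x)=\pi a+s_w$. Define
\[
z(u,j,\sigma)=2\gamma\Bigl(8\ell u+2j+\frac{1+\sigma}2e_1\Bigr),\qquad
\Phi(x)=z(\pi w,j(x),\sigma_x),
\]
\[
g_t\bigl(z(u,j,\sigma)\bigr)=\gamma\bigl(4\ell u_{\iota(t)}+\sigma\xi_{t,u,j}\bigr).
\]
These latent points lie in $[0,1]^k$, and $|g_t|\le1/12$. Labels take values $\pm1$. The regression functions are
\begin{equation}\label{eq:X}
f_t(x)=4\gamma\ell w_{\iota(t)}+\gamma X_{x,t},\qquad X_{x,t}=\sigma_x\xi_{t,\pi w,j(x)}.
\end{equation}

\paragraph{Lipschitz bounds.}
Distinct points of one block are at distance $24\gamma|a-a'|$, and their images are within $6\gamma|a-a'|$. Points of different blocks are at distance at least $24\gamma\ell|w-w'|$, and their images are within that same distance. Thus $\Phi$ is $1$-Lipschitz.

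Two distinct latent points with the same $u$ are at distance between $2\gamma$ and $8\gamma\ell$. Their head values differ by at most $2\gamma$. If $|u-u'|=\Delta\ge1$, their distance is between $8\gamma\ell\Delta$ and $24\gamma\ell\Delta$. Their head values then differ by at most $6\gamma\ell\Delta$. Thus every head is $1$-Lipschitz. Extend each scalar function $\psi$ by $\min_y\{\psi(y)+|\cdot-y|\}$ and truncate it to the required range. This preserves the Lipschitz constants.

\paragraph{Diversity.}
Let $\mathcal G$ be the event that $|\sum_t\xi_{t,u,j}\xi_{t,u,j'}|\le T/2$ for all $u$ and all $j\ne j'$. Hoeffding's inequality gives
\begin{equation}\label{eq:G}
\Pr(\mathcal G^c)\le2(2B\ell)^{2k}e^{-T/8}.
\end{equation}
On $\mathcal G$, distinct latent points with the same $u$ have root-mean-square head difference at least $\gamma$. The ratio to their distance is at least $1/(8\ell)\ge\nu$. If $|u-u'|=\Delta\ge1$, at least $T/(2k)$ heads differ by at least $2\gamma\ell\Delta$, so the ratio is at least $\nu_0$. Hence the model belongs to $\mathcal C_\nu$ on $\mathcal G$.

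\subsection{Reduction to cumulants}

The joint cumulant of $X_0,\ldots,X_p$ is
\begin{equation}\label{eq:cum}
\kappa(X_0,\ldots,X_p)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{A\in\mathcal P}\E\prod_{i\in A}X_i,
\end{equation}
where $\mathcal P$ ranges over partitions of $\{0,\ldots,p\}$. It is multilinear, and it vanishes when its arguments split into two nonempty independent families.

We give the argument of Schramm and Wein (2022) in the form needed for binary labels. Fix a point $x_0$ and a task $t_0$, and write $X_0=X_{x_0,t_0}$. Condition on the sampled inputs and on the estimator's randomness. Both are independent of the parameters $(s,\sigma,\xi)$. Let $\vartheta$ be the vector of label means, and let $H$ be a polynomial of degree at most $D$ in the labels. We may take $H$ multilinear, so that
\[
H(y)=\sum_{|A|\le D}\partial_AH(\vartheta)\prod_{i\in A}(y_i-\vartheta_i).
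\]
Given the parameters, the products are orthogonal and each label has variance at least $3/4$. By Jensen's inequality,
\[
\E H(y)^2\ge\sum_{|A|\le D}(3/4)^{|A|}\bigl(\E\,\partial_AH(\vartheta)\bigr)^2.
\]
For a set $A'$ of observations, the moment--cumulant formula, grouped by the part containing $X_0$, reads
\[
\E\Bigl[X_0\prod_{i\in A'}\vartheta_i\Bigr]=\sum_{A\subseteq A'}\kappa\bigl(X_0,(\vartheta_i)_{i\in A}\bigr)\,\E\prod_{i\in A'\setminus A}\vartheta_i.
\]
Therefore $\E X_0H(y)=\E X_0H(\vartheta)=\sum_A\kappa(X_0,(\vartheta_i)_{i\in A})\,\E\,\partial_AH(\vartheta)$. Since $\E X_0=0$ and $X_0^2=1$, Cauchy--Schwarz gives
\[
\E(H(y)-X_0)^2\ge1-\sum_{1\le|A|\le D}(4/3)^{|A|}\kappa\bigl(X_0,(\vartheta_i)_{i\in A}\bigr)^2.
\]

The deterministic term in \eqref{eq:X} does not affect these cumulants. Now average over the inputs. Distinct observations have independent uniform inputs, and there are at most $n^p$ ways to choose $p$ observations from prescribed tasks. With $\lambda=\frac43\gamma^2n/(B\ell)^d$, every estimator of degree $D$ thus satisfies
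\begin{equation}\label{eq:bayes}
\E\bigl(\widehat f_{t_0}(x_0)-f_{t_0}(x_0)\bigr)^2\ge\gamma^2\Bigl(1-\sum_{p=1}^D\lambda^p\,\Gamma_p\Bigr),\qquad
\Gamma_p=\sum_{(x_i,t_i)_{i=1}^p}\kappa\bigl(X_{x_0,t_0},\ldots,X_{x_p,t_p}\bigr)^2.
\end{equation}
The sum defining $\Gamma_p$ allows repeated points and tasks.

\subsection{Counting nonzero cumulants}

\begin{lemma}[Cumulants of the block-shift prior]\label{lem:count}
We have $\Gamma_p=0$ for even $p$. For every integer $q\ge1$,
\[
\Gamma_{2q-1}\le q^2(2q)^{12q}\bigl(TB^{d-k}\ell^{d-2k}\bigr)^{q-1}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:count}.}
Fix a sequence $(x_i,t_i)_{i=0}^p$ with nonzero cumulant. Different slabs are independent, so all its points lie in the slab of $x_0$. Join two positions if they have the same task or the same block. This graph is connected, since different components would depend on disjoint sets of independent variables.

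Given the shifts, a moment in \eqref{eq:cum} is zero or one. It equals one only if each point occurs an even number of times in $A$, and the positions in $A$ can be paired so that paired positions share their task and code. It follows that $p+1=2q$ for an integer $q$, and that the sequence contains at most $q$ distinct points. Let $\mathsf t\le q$ and $\mathsf w\le q$ be its numbers of distinct tasks and blocks.

Consider a pairing of all positions that respects tasks. It defines a multigraph on the $\mathsf w$ blocks, with one edge per pair. If task $t$ has $q_t$ pairs, then adding $q_t-1$ edges connects all the blocks in which that task occurs. Doing so for every task adds $q-\mathsf t$ edges and gives a connected graph, by the first paragraph. The multigraph therefore has at most $q-\mathsf t+1$ components. Its spanning forests have at least $\mathsf w-1-(q-\mathsf t)$ edges.

Next take a partition $\mathcal P$ and such a pairing within each part. For one part $A$, choose a spanning forest of its edges and reveal the shifts outward from the roots. Equality of codes along an edge prescribes the new shift, which has probability at most $\ell^{-k}$. The union of these forests, over all parts, connects each component of the full multigraph. Their total number of edges is therefore at least $\mathsf w-1-(q-\mathsf t)$.

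There are at most $(2q)^q$ pairings, and $\sum_{\mathcal P}(|\mathcal P|-1)!\le(2q)^{2q}$. A union bound over pairings in each moment of \eqref{eq:cum} now gives
\begin{equation}\label{eq:kappa}
|\kappa|\le(2q)^{3q}\,\ell^{k(q-\mathsf t)-k(\mathsf w-1)}.
\end{equation}

It remains to count sequences with given $\mathsf t$ and $\mathsf w$. There are at most $(2q)^{6q}$ choices of equality patterns for tasks, blocks and points. The values at position zero are fixed. The other tasks, blocks and locations within blocks can be chosen in at most $T^{\mathsf t-1}$, $B^{(d-k)(\mathsf w-1)}$ and $\ell^{d(q-1)}$ ways, respectively. Together with \eqref{eq:kappa}, this gives
\[
\Gamma_{2q-1}\le(2q)^{12q}\,(T\ell^d)^{q-1}\sum_{\mathsf t,\mathsf w=1}^q
\left(\frac{\ell^{2k}}T\right)^{q-\mathsf t}\left(\frac{B^{d-k}}{\ell^{2k}}\right)^{\mathsf w-1}.
\]
By \eqref{eq:sizes}, the summand is largest at $\mathsf t=\mathsf w=q$. \done

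\subsection{Worst-case risk and task thresholds}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Set $\omega=\lambda^2TB^{d-k}\ell^{d-2k}$. Since $\lambda\le n(B\ell)^{-d-2}$, hypothesis \eqref{eq:hard} gives
\[
\omega\le n^2T\eps^{d+k+4}\ell^{-k}\le16^kcD^{-24}.
\]
Also $\lambda\le\sqrt\omega$ by \eqref{eq:sizes}. For $2\le q\le(D+1)/2$, we have $q^2(2q)^{12q}\le(4(2D)^{24})^{q-1}$. For small $c$, Lemma~\ref{lem:count} consequently gives
\[
\sum_{p=1}^D\lambda^p\Gamma_p\le\lambda\Bigl(2^{12}+\sum_{q\ge2}\bigl(4(2D)^{24}\omega\bigr)^{q-1}\Bigr)\le\frac12.
\]
Averaging \eqref{eq:bayes} over $(x_0,t_0)$ shows that the Bayes risk is at least $\gamma^2/2$.

Polynomial estimators may be unbounded, so we must still show that this risk is not concentrated outside $\mathcal G$. Let $Q(\xi)$ be the risk averaged over $s$ and $\sigma$. The finitely many sampling laws have bounded likelihood ratios. Thus $Q$ is either infinite everywhere, in which case we are done, or finite everywhere. Each label mean is affine in $\xi$, so $Q$ is a nonnegative polynomial in $\xi$ of degree at most $2D$.

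Bonami's inequality states that a polynomial of this degree in independent uniform signs satisfies $\|Q\|_4\le3^D\|Q\|_2$ (O'Donnell, 2014, Chapter~9). H\"older's inequality gives $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, and hence $\|Q\|_2\le9^D\E Q$. By \eqref{eq:G},
\[
\E[Q\mathbf 1_{\mathcal G^c}]\le\sqrt2\,9^D(4/\eps)^ke^{-T/16}\,\E Q\le\tfrac12\E Q.
\]
The last step uses $D\le T/50$, $T\ge1/\eps$ and small $\eps_0$. Some parameter in $\mathcal G$ therefore has risk at least $\gamma^2/4\ge c\eps^2$, and its model belongs to $\mathcal C_\nu$. \done

\paragraph{Proof of Corollary~\ref{cor:tasks}.}
The first two claims follow by substitution in \eqref{eq:minimax} and \eqref{eq:upper}. If $\theta<d-k$, the third also follows from \eqref{eq:minimax}. Otherwise take $\eps=\eps_n^{1-\eta}$ and $D=\lfloor\eps_n^{-\eta}\rfloor$, where $0<\eta<1$. The left side of \eqref{eq:hard} is at most
\[
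2\eps_n^{-(\theta-d+k)-\eta(d+k+4)},
\]
and its right side is at least $c\,\eps_n^{24\eta-(1-\eta)k\min\{\zeta,\zeta_*\}}$. For sufficiently small $\eta$, all hypotheses of Theorem~\ref{thm:lower} hold when $n$ is large. The risk is then at least $c\,\eps_n^{2-2\eta}$, and any $0<\chi<\eta/(k+2)$ suffices. \done

\end{document}
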